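\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Restatement}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lrand}{\mathcal{L}_{\mathrm{rand}}}

\title{One Split Suffices: A Short Proof of the\\ High-Rank Preheating Bound for LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the loss bound of Chen et al.\ for High-Rank Preheating (HRP), an initialization method for Low-Rank Adaptation (LoRA). We remove from the random preheating subspace directions that are orthogonal to the leading singular vectors of the target. Both terms of the bound then come from the same symmetry argument, and the singular values of the preheated update never have to be compared with those of the target. The conclusion is also stronger. For a target with $b$ rows, preheating at rank $k$ closes at least a fraction $(k-r)/(b-r)$ of the expected gap between random left-sketch initialization and the best rank-$r$ approximation. We also correct one dimension in the original statement and show by a counterexample that a correction is necessary.
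\end{abstract}

\section{Introduction}

Large pre-trained models are commonly adapted by training only a few added parameters. LoRA~\cite{lora} writes the update of a weight matrix as a product of two thin factors, and Asymmetric LoRA~\cite{asym} trains just one of them. The frozen factor determines which updates can be reached, so its initialization determines the final loss.

Chen et al.~\cite{hrp} choose this factor by High-Rank Preheating. They run Asymmetric LoRA briefly at a rank $k$ larger than the working rank $r$, and keep the $r$ leading singular directions of the result. Their main guarantee~\cite[Theorem~6]{hrp} bounds the expected limiting loss in matrix factorization. Its proof estimates the singular values lost in the truncation one at a time, using the Courant--Fischer theorem.

We observe that the truncation need not be analyzed at all. The singular value decomposition (SVD) discards the cheapest $k-r$ directions, so it is enough to know the cost of discarding \emph{some} $k-r$ directions. We choose directions whose expected cost is given exactly by symmetry. The contributions are as follows.

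1. We prove the HRP bound with one orthogonal split and one average (Theorem~\ref{main}). The proof is self-contained, and the only spectral fact it assumes is the existence of the SVD.

2. The same proof gives a stronger bound, which moves linearly from the loss of random initialization at $k=r$ to the optimal loss at full preheating rank.

3. We show that the bound must use the dimension of the side that is sketched. The statement printed in~\cite{hrp} uses the other dimension, and it can fail for targets with more rows than columns (Theorem~\ref{counter}).

\section{Related Work}

\paragraph{LoRA initialization.}
PiSSA~\cite{pissa} takes its initial directions from the pre-trained weights, LoRA-GA~\cite{loraga} from the first gradient, and LoRA-GA$^2$~\cite{loraga2} from gradients accumulated over several steps. Rushka and Klabjan~\cite{rushka} study the effect of rank through gradient flow. The closest work to ours is~\cite{hrp}, which contains the only earlier proof of the HRP bound that we know. We keep its reduction of HRP to two projections, its use of the fact that projecting cannot increase a norm, and its symmetry evaluation of the preheating error. We differ in the treatment of the truncation.

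\paragraph{Randomized low-rank approximation.}
In matrix factorization, HRP amounts to a random projection followed by an SVD, a scheme that goes back to Papadimitriou et al.~\cite{lsi}. Halko et al.~\cite{hmt} and Epperly and Webber~\cite{ew} give relative-error bounds for the related randomized SVD. A ratio like our $(b-k)/(b-r)$ appears in~\cite[Theorem~3.2]{ew}, which concerns the untruncated output. Comparing a truncated SVD with a convenient competitor is a standard device; see Gu~\cite[Theorem~3.5]{gu}. The usual competitor does not give the HRP bound for all $k\ge r$ (Section~\ref{sec:main}), so we use a different one.

\paragraph{Matrix inequalities.}
Lemma~\ref{weights} is Ky Fan's inequality~\cite{fan} with its usual proof. It expresses the optimality of the truncated SVD~\cite{ey}. Intersecting a subspace with the orthogonal complement of leading eigenvectors is familiar from proofs of the min--max theorem~\cite{hj}, and a similar separation of sketch directions occurs in~\cite[Section~4.1]{gu}. Our argument uses the distribution of this intersection as well as its dimension.

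\section{Theory: Why Preheating Works}

We fix the setting in Section~\ref{sec:frame} and state the bound in Section~\ref{sec:main}. Sections~\ref{sec:rank} and~\ref{sec:dim} discuss its dependence on the preheating rank and on the shape of the target.

\subsection{Framework}\label{sec:frame}

All matrix norms are Frobenius norms, and all projectors are orthogonal. Let $M\in\R^{b\times a}$ be the target, and write
\[
MM^\top=\sum_{i=1}^b\sigma_i^2u_iu_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_b\ge0,
\]
where $u_1,\dots,u_b$ is an orthonormal basis of $\R^b$. Thus the $\sigma_i$ are the singular values of $M$, padded with zeros if $a<b$. For adapters $A,B$ and a scale $s>0$ (usually $s=\alpha/r$), the loss and its optimal value at rank $r$ are
\[
\cL=\tfrac12\|sBA^\top-M\|^2,\qquad \cL^*=\tfrac12\sum_{i>r}\sigma_i^2 .
\]
Asymmetric LoRA with \textbf{right sketch initialization} (RSI) freezes $A$ and follows $\dot B=-\eta\nabla_B\cL$ from $B_0=0$, where $\eta>0$. With \textbf{left sketch initialization} (LSI), it freezes $B$ and follows $\dot A=-\eta\nabla_A\cL$ from $A_0=0$.

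Let $k$ be the preheating rank, called $\operatorname{hrp\_rank}$ in~\cite{hrp}, with $1\le r\le k\le b$ and $r\le a$. \textbf{HRP}~\cite[Algorithm~1]{hrp} has three steps.
\begin{enumerate}
\item Freeze the first $k$ columns $\hat B$ of a uniformly random $b\times b$ orthogonal matrix, and run LSI for any positive time.
\item Let the columns of $A\in\R^{a\times r}$ be $r$ leading orthonormal right singular vectors of the resulting update. Ties may be broken by any measurable rule.
\item Freeze $A$ and run RSI. Denote the limiting loss by $\cL_\infty$.
\end{enumerate}
The two runs may use different values of $s$ and $\eta$. We assume $r<b$, since $r=k=b$ gives $\cL_\infty=0$.

\subsection{One split bounds the loss}\label{sec:main}

\begin{theorem}\label{main}
For every target $M$ and every positive preheating time, Asymmetric LoRA initialized by HRP converges, and
\begin{align}
\E\,\cL_\infty&\le\frac{b-k}{2b}\|M\|^2+\frac{k-r}{b-r}\,\cL^*\label{sharp}\\
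&\le\frac{b-k}{2b}\|M\|^2+\frac12\sum_{i=r+1}^k\sigma_i^2 .\label{original}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Bound~\eqref{original} is Theorem~6 of~\cite{hrp}, with the dimension corrected as explained in Section~\ref{sec:dim}. It retains a factor $\frac12$ on the last sum, which the argument of~\cite{hrp} also yields but its statement drops. Bound~\eqref{sharp} is the strengthening.

To see the idea, put $P=\hat B\hat B^\top$ and $Q=AA^\top$. Preheating produces a multiple of $PM$, and fine-tuning converges to $MQ$. Let $N$ project onto $k-r$ directions in the range of $P$ that are orthogonal to $u_1,\dots,u_r$. The SVD does at least as well as discarding these directions, so
\[
\|MQ\|^2\ \ge\ \|PM\|^2-\|NM\|^2 .
\]
Now $P$ selects $k$ random directions out of $b$, and $N$ selects $k-r$ random directions out of the trailing $b-r$. Taking expectations gives~\eqref{sharp}.

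\paragraph{Comparison with the original proof.}
The proof in~\cite{hrp} passes to a system of three matrix differential equations and solves for the update by a matrix exponential. It then derives $\sigma_i(PM)\le\sigma_i(M)$ for every $i$ from the Courant--Fischer theorem, and invokes a separate theorem on random initialization. Here the dynamics take one line, which is a routine saving. The substantive change is that the min--max theorem and the singular value comparison disappear. The truncation error is handled by the average that is already needed for the preheating error. The only other input is the optimality of the truncated SVD, which~\cite{hrp} uses to identify $\cL^*$ and which we prove in Lemma~\ref{weights}.

\paragraph{Comparison with the usual competitor.}
One could instead compare the truncated SVD of $PM$ with $PM_r$, where $M_r$ is a best rank-$r$ approximation of $M$, as in~\cite[Theorem~3.5]{gu}. This gives~\eqref{sharp} with $k/b$ in place of $(k-r)/(b-r)$, which is too weak. For $M=I_b$, $k<2r$ and large $b$, the resulting term $k(b-r)/(2b)$ exceeds even the unhalved sum $\sum_{i=r+1}^k\sigma_i^2=k-r$.

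\subsection{Higher preheating rank closes the gap}\label{sec:rank}

Rank-$r$ LSI with a uniformly random orthonormal frozen factor has expected limiting loss $\Lrand=\frac{b-r}{2b}\|M\|^2$. This is part of~\cite[Theorem~1]{hrp}, and it also follows from Lemma~\ref{flow} and~\eqref{means} below with $k=r$. Bound~\eqref{sharp} can therefore be written as
\[
\E\,\cL_\infty-\cL^*\ \le\ \frac{b-k}{b-r}\,\bigl(\Lrand-\cL^*\bigr).
\]
Equality holds if $k=b$ or if $\sigma_1=\dots=\sigma_b$. For all other spectra $\Lrand>\cL^*$, so HRP with $k>r$ is strictly better than random LSI in expectation, and the guarantee improves with each increase of $k$. When $a\ge b$, it also beats random RSI, whose expected limiting loss is $\frac{a-r}{2a}\|M\|^2\ge\Lrand$.

The original bound does not give these conclusions in general. Table~\ref{tab} evaluates the bounds on the target used in~\cite[Figure~1]{hrp}.

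\begin{table}[ht]
\centering
\caption{\label{tab}Upper bounds on $\E\,\cL_\infty$ for $M=\operatorname{diag}(I_{12},O_{20\times20})$ and $r=2$. Here $\Lrand=5.625$ and $\cL^*=5$.}
\medskip
\begin{tabular}{lrrrr}
\toprule
 & $k=2$ & $k=6$ & $k=12$ & $k=32$\\
\midrule
Theorem 6 of~\cite{hrp} & 5.625 & 8.875 & 13.750 & 10.000\\
Bound~\eqref{original} & 5.625 & 6.875 & 8.750 & 5.000\\
Bound~\eqref{sharp} & 5.625 & 5.542 & 5.417 & 5.000\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The sketched side sets the dimension}\label{sec:dim}

In our notation, the inequality printed in~\cite[Theorem~6]{hrp} is
\begin{equation}\label{printed}
\E\,\cL_\infty\le\frac{a-k}{2a}\|M\|^2+\sum_{i=r+1}^k\sigma_i^2 .
\end{equation}
Theorem~\ref{main} implies~\eqref{printed} whenever $a\ge b$, and so for every square target. Applied to $M^\top$, it also gives~\eqref{printed} for targets of any shape when HRP is mirrored, that is, when it preheats with RSI and fine-tunes with LSI.

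For the algorithm as written, the random subspace lies in $\R^b$. The last step of the proof in~\cite{hrp} accordingly yields the coefficient $(b-k)/(2b)$, and the letter $a$ appears to be a slip. No argument can establish~\eqref{printed} for all shapes.

\begin{theorem}\label{counter}
For $b=3$, $a=k=2$ and $r=1$, there is a target with distinct nonzero singular values for which~\eqref{printed} is false.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. It serves only to justify the correction and plays no part in the proof of Theorem~\ref{main}.

\section{Conclusion}

The HRP bound follows from comparing the SVD truncation with one explicit choice of discarded directions. These directions are uniformly distributed in the trailing singular subspace of the target, so their expected cost is known exactly. This shortens the proof and gives a guarantee that improves linearly with the preheating rank. Like the original theorem, the result concerns Asymmetric LoRA under gradient flow on the matrix factorization loss.

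\appendix

\section{Proofs of Theorems}

\subsection{Notations and Lemmas}

Recall that $P=\hat B\hat B^\top$ and $Q=AA^\top$ are projectors of ranks $k$ and $r$.

\begin{lemma}\label{flow}
If the frozen factor has orthonormal columns, the update at time $t$ is $(1-e^{-\eta s^2t})MAA^\top$ under RSI and $(1-e^{-\eta s^2t})BB^\top M$ under LSI.
\end{lemma}

\begin{proof}
Since $A^\top A=I$, the RSI flow is $\dot B=-\eta s(sB-MA)$, so $sB_t=(1-e^{-\eta s^2t})MA$. Transposing gives the LSI case.
\end{proof}

\begin{lemma}[Ky Fan]\label{weights}
Let $YY^\top=\sum_{i=1}^b\lambda_iy_iy_i^\top$, where $\lambda_1\ge\dots\ge\lambda_b$ and $(y_i)$ is an orthonormal basis of $\R^b$. For a projector $S$ of rank $m$, the weights $w_i=\|Sy_i\|^2$ sum to $m$, and
\[
\|SY\|^2=\sum_{i=1}^bw_i\lambda_i\le\sum_{i=1}^m\lambda_i .
\]
\end{lemma}

\begin{proof}
The two identities are the expansions of $\operatorname{tr}S$ and $\operatorname{tr}(SYY^\top)$. The inequality is trivial for $m=0$. Otherwise $0\le w_i\le1$ gives $\sum_iw_i(\lambda_i-\lambda_m)\le\sum_{i\le m}(\lambda_i-\lambda_m)$, and we add $m\lambda_m$ to both sides.
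\end{proof}

\subsection{Proof for Theorem~\ref{main}}\label{app:main}

By Lemma~\ref{flow}, preheating returns a positive multiple of $PM$, so $Q$ projects onto $r$ leading right singular vectors of $PM$. Fine-tuning then converges to $MQ$, and $2\cL_\infty=\|M\|^2-\|MQ\|^2$ by Pythagoras. Theorem~\ref{main} thus takes the following form.

\begin{restated}
$\displaystyle\quad
\E\|MQ\|^2\ \ge\ \frac kb\|M\|^2-\frac{k-r}{b-r}\sum_{i>r}\sigma_i^2\ \ge\ \frac kb\|M\|^2-\sum_{i=r+1}^k\sigma_i^2 .$
\end{restated}

\begin{proof}
\emph{Split.} The vectors in the range of $P$ that are orthogonal to $u_1,\dots,u_r$ form a space of dimension at least $k-r$. Let $N$ project onto a uniformly random $(k-r)$-dimensional subspace of it. Then $P-N$ is a projector of rank $r$, and Lemma~\ref{weights} with $Y=PM$ gives
\begin{equation}\label{split}
\|PM\|^2-\|NM\|^2=\|(P-N)PM\|^2\le\|PMQ\|^2\le\|MQ\|^2 .
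\end{equation}

\emph{Average.} The reflection that exchanges $u_i$ and $u_j$ preserves the law of $P$. If $i,j>r$, it fixes $u_1,\dots,u_r$ and so preserves the law of $N$ too. Hence the $b$ weights $\|Pu_i\|^2$, which sum to $k$, each have mean $k/b$. The weights $\|Nu_i\|^2$ sum to $k-r$ and vanish for $i\le r$, so the others each have mean $(k-r)/(b-r)$. The identity in Lemma~\ref{weights} with $Y=M$ now gives
\begin{equation}\label{means}
\E\|PM\|^2=\frac kb\|M\|^2,\qquad \E\|NM\|^2=\frac{k-r}{b-r}\sum_{i>r}\sigma_i^2 .
\end{equation}
With~\eqref{split}, this proves the first inequality. The second holds because the largest $k-r$ of the numbers $\sigma_{r+1}^2,\dots,\sigma_b^2$ carry at least a fraction $(k-r)/(b-r)$ of their sum.
\end{proof}

\paragraph{Remark.}
Bound~\eqref{original} holds for any law of $P$ with $\E P=\frac kbI$. Indeed, Lemma~\ref{weights} with $Y=\sum_{i>r}u_iu_i^\top M$ gives $\|NM\|^2=\|NY\|^2\le\sum_{i=r+1}^k\sigma_i^2$ for every outcome. Insert this in~\eqref{split} and take expectations.

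\subsection{Proof for Theorem~\ref{counter}}\label{app:counter}

Let $M\in\R^{3\times2}$ have columns $e_1$ and $\varepsilon e_2$, where $0<\varepsilon<1$. The right side of~\eqref{printed} equals $\varepsilon^2$, so it suffices to prove the following.

\begin{restated}
For this target, $\E\,\cL_\infty/\varepsilon^2\to\infty$ as $\varepsilon\to0$.
\end{restated}

\begin{proof}
Write $P=I-nn^\top$, with $n=(x,y,z)^\top$ uniform on the unit sphere. Then $A=(p,q)^\top$ is a unit eigenvector for the largest eigenvalue $\mu$ of
\[
M^\top PM=\begin{pmatrix}1-x^2&-\varepsilon xy\\-\varepsilon xy&\varepsilon^2(1-y^2)\end{pmatrix},
\]
and $2\cL_\infty=\|M(-q,p)^\top\|^2\ge q^2$. Fix $n$ with $|x|<1$ and let $\varepsilon\to0$, so that $\mu\to1-x^2>0$. The second row of the eigenvalue equation is
\[
\bigl(\mu-\varepsilon^2(1-y^2)\bigr)q=-\varepsilon xyp .
\]
It follows that $q\to0$, $p^2\to1$ and $q^2/\varepsilon^2\to x^2y^2/(1-x^2)^2$. The coordinate $x$ is uniform on $[-1,1]$, and $\E[y^2\mid x]=(1-x^2)/2$. Fatou's lemma gives
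\[
\liminf_{\varepsilon\to0}\frac{2\,\E\,\cL_\infty}{\varepsilon^2}\ \ge\ \E\frac{x^2y^2}{(1-x^2)^2}=\int_0^1\frac{x^2}{2(1-x^2)}\,dx=\infty .\qedhere
\]
\end{proof}

\end{document}
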